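# Monte Carlo Hidden Markov Models Reach the Global Maximum of the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze Monte Carlo Baum-Welch learning of hidden Markov models whose continuous state densities are represented by trees. Existing convergence results concern local maxima or stationary points. We prove convergence to the *global* maximum of the likelihood for a version of the algorithm that samples whole state paths and gives them random weights. With $N$ samples and a sufficiently large tree of $K\le N^{1/4}$ leaves, $O(N^2/K^2)$ iterations bring the log-likelihood within $O(\log^2N/\sqrt N)$ of its maximum, with probability at least $1-e^{-\sqrt N}$. If the sample size grows at a suitable rate, which may be nearly linear, the likelihood converges to its maximum with probability 1. No assumption is made about relative errors, mixing, identifiability, or closeness of the initial model to a solution.

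**Keywords:** Baum-Welch, density trees, EM, global convergence, hidden Markov models, Monte Carlo methods, shrinkage

## 1 Introduction

Hidden Markov models are usually trained with the Baum-Welch algorithm. Thrun and Langford [18] carried this algorithm over to continuous state spaces by representing densities with samples and trees. They called the result the *Monte Carlo hidden Markov model* (MCHMM). Their main theorem states that one Monte Carlo iteration approaches one exact iteration as the sample size tends to infinity, provided the relative errors of the trees vanish. From this they infer convergence to a local maximum. They leave finite sample sets as an open problem, and suggest informally that sampling noise may dislodge the algorithm from poor maxima.

The theory developed since then has two limitations. First, the general results for Monte Carlo EM give convergence to stationary points or, under further conditions, to local maxima [3, 5, 8, 12]. A local maximum can be poor however fine the tree is (Section 7). Second, the global guarantees that we know for algorithms of this kind come from simulated annealing [9]. They let the sample size grow only logarithmically, so reaching $N$ samples takes a number of iterations exponential in $N$.

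This paper shows that a continuous state space removes both limitations. Once the state tree is large enough, sampling noise empties many of its leaves at no cost in likelihood. The empty leaves then supply a direction of ascent whenever the model is not globally optimal. We obtain a finite-sample bound on the gap to the global maximum after at most $O(N^2)$ iterations. The exponent does not depend on the data or on the dimension, and deeper trees reduce the bound on the number of iterations.

The algorithm we analyze differs from that of [18] in ways listed in Section 5, but it satisfies a quantitative form of their one-iteration theorem. The required tree size is exponential in the length of the training sequences. Trees that grow with $N$, as in [18], eventually reach that size.

Sections 2 to 4 introduce the models, the trees and the shrinkage rule. Section 5 states the algorithm, and Section 6 states and proves the convergence results. Section 7 gives an example, Section 8 discusses related work, and Section 9 concludes.

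## 2 Generalized Hidden Markov Models

A generalized hidden Markov model (GHMM) $\lambda=\{\pi,\mu,\nu\}$ on the state space $[0,1]^k$ consists of an initial density, a transition density and an observation density. The data are $m\ge1$ arbitrary sequences $O^i=(O^i_1,\dots,O^i_T)$, with $T\ge2$.

If $\nu$ is unrestricted, the likelihood is unbounded. We therefore fix a tree on the observation space, with leaves $y=1,\dots,J$, where $J\ge 2$. We call these leaves *labels*. Each label carries a bounded density $\phi_y$, for example the uniform density on its leaf, or that density shrunk toward its ancestors. We require
$$\nu(O\mid x)=\sum_y\nu_y(x)\,\phi_y(O),$$
where $\nu_y(x)$ is the probability that state $x$ emits label $y$.

We divide all the $\phi_y$ by a common constant so that $\phi_y(O^i_t)\le1$. This shifts every log-likelihood by the same amount. For a label sequence $\mathbf y$, put $f_i(\mathbf y)=\prod_t\phi_{y_t}(O^i_t)$, and define
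$$p_i(\lambda)=E_\lambda f_i(\mathbf y),\qquad L(\lambda)=\prod_ip_i(\lambda),\qquad \ell=\log L .$$
Since each $p_i\le1$, a bound $\ell\ge-h$ implies $p_i\ge e^{-h}$ for all $i$.

Every GHMM induces a distribution $q$ on label sequences. Hence no GHMM, with any initial and transition densities in any dimension, has log-likelihood above
$$\ell^*=\max_q\sum_i\log\sum_{\mathbf y}q(\mathbf y)f_i(\mathbf y).\tag{1}$$
We will show that the algorithm approaches this value. The following inequality is standard for mixture likelihoods [13].

**Lemma 1.** *If $L(\lambda)>0$, some label sequence $\mathbf y$ satisfies $\sum_i\big(f_i(\mathbf y)/p_i(\lambda)-1\big)\ge\ell^*-\ell(\lambda)$.*

**Proof.** Average the left side over a maximizer $q$ in (1), and use $u-1\ge\log u$. □

## 3 Density Approximation

### 3.1 Density Trees

A complete binary tree divides the state space into $K$ leaves of equal volume. A *tree model* is a GHMM whose densities are constant on these leaves in each state argument. It is described by $2K+1$ probability vectors, called *rows*:

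- the initial row $\mu_0=(\mu_{0j})_{j\le K}$, which represents $\pi$;
- the transition rows $\mu_r=(\mu_{rj})_{j\le K}$, for $1\le r\le K$;
- the label rows $\nu_r=(\nu_{ry})_{y\le J}$, for $1\le r\le K$.

We write $\Theta$ for this product of simplices, and $\lambda_r$ for a row of any of the three kinds. A tree model remains a tree model, with the same likelihood, when the tree is deepened.

### 3.2 Sampling

A *path* is a sequence of leaves and labels $(x_t,y_t)_{1\le t\le T}$, with the convention $x_0=0$. A *sample set* $z$ contains, for each $i$, $N$ independent paths from the posterior given $O^i$. Let $Z_{rj}$ count how often these paths use entry $j$ of row $r$. Under a tree model, $z$ has distribution
$$Q_\lambda(z)=\frac{L(\lambda,z)}{L(\lambda)^N},\qquad L(\lambda,z)=f(z)\prod_{r,j}\lambda_{rj}^{Z_{rj}},\tag{2}$$
where $f(z)$ is the product of the factors $f_i(\mathbf y)$ over all paths.

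The backward variables $\beta^i_t\in\mathbb R^K$, taken here to include the observation at time $t$, satisfy
$$\beta^i_T(j)=\nu(O^i_T\mid j),\qquad \beta^i_t(j)=\nu(O^i_t\mid j)\langle\mu_j,\beta^i_{t+1}\rangle,\qquad p_i=\langle\mu_0,\beta^i_1\rangle .\tag{3}$$
They permit exact sampling (cf. [4]). Draw $x_t=j$ with probability proportional to $\mu_{x_{t-1}j}\beta^i_t(j)$, and then $y_t=y$ with probability proportional to $\nu_{jy}\phi_y(O^i_t)$. For $J\le K\le\sqrt N$, a sample set costs $O(mTN\log N)$ operations.

## 4 Regularization Through Random Weights and Shrinkage

Each use of an entry by a sampled path receives an independent exponential weight of mean 1, as in the Bayesian bootstrap [17]. Each entry also receives an independent $\mathrm{Gamma}(\rho,1)$ weight, where
$$\rho=\frac1{K\lfloor\log_2N\rfloor^2}.\tag{4}$$
Normalizing the weights gives independent new rows
$$\lambda'_r\sim\mathrm{Dirichlet}\big((Z_{rj}+\rho)_j\big).\tag{5}$$
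The mean of (5) is the vector of leaf frequencies, shrunk toward the uniform estimate at the root of the tree.

Let $\Pi_0$ be the probability measure on $\Theta$ under which the rows are independent and $\mathrm{Dirichlet}(\rho,\dots,\rho)$. Then (5) says that $\lambda'$ has distribution
$$\frac{L(\lambda',z)\,\Pi_0(d\lambda')}{w(z)},\qquad w(z)=\int L(\lambda,z)\,\Pi_0(d\lambda).\tag{6}$$

## 5 Monte Carlo HMMs

**Table 1: The algorithm.**

> **Initialization.** Choose any tree model $\lambda^{(0)}$ of positive likelihood. For $n=0,1,\dots$, perform the following steps with sample size $N_n$ and tree size $K_n$.
>
> **E-step.** Draw a sample set $z$ from $Q_{\lambda^{(n)}}$.
>
> **M-step.** Set $\rho$ by (4), and draw the rows of $\lambda^{(n+1)}$ by (5).

For fixed $N$ and $K$, this is the Gibbs sampler for $N$ copies of the data. Its use as an optimizer is due to earlier authors [7, 15].

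Table 1 differs from the algorithm of [18] in three ways. It samples whole paths exactly, whereas [18] draws consecutive states from separately approximated marginals. It uses the random weights and shrinkage of Section 4. Its state trees are complete, and its observation tree is fixed.

## 6 Error Analysis and Convergence Results

Put $d=mT+2$ and $K_0=\max\{J,\,12(16d)^T\}$. We call $(N,K)$ *admissible* if
$$K_0\le K\le\sqrt{N/\log^3N}.$$
The letters $C$ and $c$ denote positive constants that depend only on $m$, $T$, $J$ and a given number $h\ge0$. They may change from line to line. In the proofs, $N$ is assumed large in terms of the same quantities.

### 6.1 The Error of a Single Iteration

We first check that Table 1 approximates Baum-Welch. The input may here be any GHMM of positive likelihood, with each sampled state recorded by its leaf. Let $S_{rj}=EZ_{rj}/N$ and $S_r=\sum_jS_{rj}$. The exact Baum-Welch update on the tree has rows $\lambda^+_{rj}=S_{rj}/S_r$, for those $r$ with $S_r>0$.

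**Lemma 2.** *If $J\le K\le\sqrt N$, then $E\sum_rS_r\|\lambda'_r-\lambda^+_r\|_1\le CK/\sqrt N$.*

**Proof.** Let $G_{rj}$ be the total weight of an entry. The triangle inequality gives
$$S_r\|\lambda'_r-\lambda_r^+\|_1\le2\sum_j|G_{rj}/N-S_{rj}|.$$
A path uses an entry at most $T$ times, so $\operatorname{Var}Z_{rj}\le NTS_{rj}$. Hence $E(G_{rj}/N-S_{rj})^2\le(T+1)S_{rj}/N+2/N^2$. There are at most $3K^2$ entries, and $\sum S_{rj}=2mT$. The Cauchy-Schwarz inequality completes the proof. □

Suppose the state densities are bounded below, so that all $S_r$ are at least of order $1/K$. The tree densities then have expected uniform error $O(K^3/\sqrt N)$. This tends to zero under the limit $K^2\le N^{1/4}$ that [18] imposes on the transition tree. No hypothesis on relative errors is needed.

### 6.2 Convergence to the Global Maximum

Define
$$\varepsilon=\varepsilon(N,K)=\Big(\frac1{\sqrt N}+\frac{K^2}N\Big)\log^2N .$$
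For admissible pairs, $\varepsilon\to0$ as $N\to\infty$.

**Theorem 1 (Global Convergence Theorem).** *There is a constant $C=C(m,T,J,h)$ with the following property. Run Table 1 with a fixed admissible pair $(N,K)$, where $N\ge C$, from any tree model with $\ell(\lambda^{(0)})\ge-h$. Then for every $n\ge CN^2/K^2$,*
$$\Pr\big(\ell(\lambda^{(n)})<\ell^*-2\varepsilon\big)\le e^{-\sqrt N}.$$

The number $h$ is arbitrary. For the uniform initial model, one value of $h$ serves for all $K$.

**Corollary.** *Let $N_n$ be nondecreasing, and let $K_n$ be a nondecreasing function of $\lfloor\log_2N_n\rfloor$. Suppose that for all large $n$ the pair $(N_n,K_n)$ is admissible and $N_n\ge\log^2n$. If*
$$\sum_n(K_n/N_n)^2=\infty,\tag{7}$$
*then $\ell(\lambda^{(n)})\to\ell^*$ with probability 1, from every initial tree model of positive likelihood.*

With $K\asymp N^{1/8}$, the tree size of [18], the corollary allows $N_n\asymp n^{4/7}$. With the largest admissible trees, it allows $N_n\asymp n/\log^2n$.

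The proofs occupy the rest of this section. The main step is a Poincaré-type inequality for the set of suboptimal models, given as (14) below.

### 6.3 Sensitivity and Neutral Directions

Fix an admissible pair $(N,K)$ and a real function $g$ of the sample set. Let $a(\lambda)$ and $v(\lambda)$ be the mean and variance of $g$ under $Q_\lambda$. Put
$$\Pi=L^N\Pi_0,\qquad \|a\|^2=\int a^2\,d\Pi,\qquad \mathcal E=\int v\,d\Pi .$$
By (2) and (6),
$$\sum_zw(z)g(z)^2=\|a\|^2+\mathcal E.\tag{8}$$
The boundary of $\Theta$ is $\Pi$-null, and $a$ is smooth in the interior.

For $0\le r\le K$, let $o_r$ be the probability under $\lambda$, not conditioned on the data, that $r\in\{x_0,\dots,x_{T-1}\}$. Then $o_0=1$ and $\sum_ro_r\le T$. Moreover, $o_r$ does not depend on the row $\mu_r$.

Let $D_{rj}$ be the derivative of $a$ when $\mu_r$ moves in the direction $\delta_j-\mu_r$, where $\delta_j$ is the $j$th unit vector. Define
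$$I_{rj}=\mu_{rj}D_{rj}^2/o_r .$$
The next lemma is a form of the Cramér-Rao inequality.

**Lemma 3.** *At interior points with $\ell\ge-h-1$, we have $\sum_{r,j}I_{rj}\le CNv$.*

**Proof.** Write $I=\sum I_{rj}$ and $u_{rj}=\mu_{rj}D_{rj}/o_r$. Each row of $u$ sums to zero, and the derivative of $a$ in the direction $u$ equals $I$.

The score of one path in this direction is $\sum_tu_{x_{t-1}x_t}/\mu_{x_{t-1}x_t}$. Under the unconditioned model, its terms are martingale differences. Its second moment is therefore at most $T\sum_ro_r\sum_ju_{rj}^2/\mu_{rj}=TI$. Conditioning on $O^i$ multiplies this bound by at most $1/p_i\le e^{h+1}$.

The derivative of $a$ is also the covariance of $g$ with the sum of the $mN$ independent scores. Thus $I^2\le v\,mNe^{h+1}TI$. □

The likelihood is not linear in a transition row, because a path can use that row repeatedly. Nevertheless, it is constant along many straight lines.

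**Lemma 4.** *Fix $0\le r\le K$ and a set $A$ of $d$ leaves. On the affine hull of $\Theta$ there is a measurable vector field $\xi(\lambda)\in\mathbb R^A$, with $\sum_j\xi_j=0$ and $\sum_j|\xi_j|=2$, that has the following property. For every real $u$, the map $\Phi_u$ that adds $u\xi(\lambda)$ to $\mu_r$ preserves $\xi$, all the $p_i$, and Lebesgue measure.*

**Proof.** Extend (3) polynomially to the affine hull. Let $V$ be the space of zero-sum vectors supported on $A$, which has dimension $mT+1$. For $0\le t\le T$, put
$$V_t(\lambda)=\{\zeta\in V:\ \langle\zeta,\beta^i_s\rangle=0\text{ for all }i\text{ and all }s>t\}.$$
Then $\{0\}\ne V_0\subseteq\dots\subseteq V_T=V$. Backward induction in (3) shows that adding $\zeta\in V_t$ to $\mu_r$ changes no $\beta^i_s$ with $s\ge t$. If $t=0$, it changes no $p_i$ either.

Let $\xi$ be the lexicographically largest vector of $V_0$ with $\sum|\xi_j|=2$. Then $\Phi_u$ preserves $\xi$ and the $p_i$, and is a bijection with inverse $\Phi_{-u}$.

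Now restrict to a slice on which only $\mu_r$ varies, by elements of $V$. The map $\xi$ is semialgebraic. It is therefore $C^1$ off a closed semialgebraic set of lower dimension, whose image under $\Phi_u$ also has lower dimension [2, Chapter 2].

For $t\ge1$, moving along a vector in $V_t$ leaves $V_{t-1}$ unchanged, and $\xi$ stays in that space. So the derivative $D\xi$ maps $V_t$ into $V_{t-1}$. It also vanishes on $V_0$. Hence $D\xi$ is nilpotent and $\det(\mathrm{Id}+uD\xi)=1$. The change of variables formula and Fubini's theorem finish the proof. □

Lemma 4 allows us to prove integral inequalities one line at a time. The set $U=\{0\le\langle\mu_r,\xi\rangle\le\|\xi\|_2^2\}$ meets each orbit in a parameter interval of length 1. Thus, for $F\ge0$,
$$\int F\,d\lambda=\int_U\int_{\mathbb R}F(\Phi_u\lambda)\,du\,d\lambda.\tag{9}$$

### 6.4 Bounds for Dense and Sparse Models

Put $\sigma=N^{-2}$. Let $R(\lambda)$ be the set of leaves reachable from $0$ in at most $T$ steps along entries $\mu_{rj}\ge\sigma$. Define
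$$H=\{\ell\ge-h\},\qquad B=\{-h\le\ell\le\ell^*-\varepsilon\},\qquad G=\{|R(\lambda)|\le K/2\}.$$
We call the models in $G$ *sparse* and the others *dense*. The first bound expresses that dense models thin out along the lines of Lemma 4.

**Lemma 5.** $\displaystyle\int_{H\setminus G}a^2\,d\Pi\le\frac{CN}{K^2}\,\mathcal E+\frac C{\log N}\|a\|^2 .$

**Proof.** Put $\kappa=1/\log N$ and $\eta=\rho+\kappa\le1/2$.

*Step 1: one line.* Fix $r$ and $A$, and write
$$\omega=\prod_{j\in A}\mu_{rj}^{\rho-1},\qquad\psi_A=\prod_{j\in A}\mu_{rj}^\kappa,\qquad I_A=\sum_{j\in A}I_{rj}.$$
An orbit of $\Phi$ that enters the interior of $\Theta$ meets it in a segment of parameter length $l\le\mu_r(A)\le1$. On this segment, the density of $\Pi$ is a constant multiple of $\omega$.

Consider either half of the segment, parametrized by $u\in(0,l/2)$ with $u=0$ at its endpoint. Some $j_0\in A$ has $\mu_{rj_0}(u)=\theta u$, with $0<\theta\le1$. All coordinates are nonnegative at $0$ and at $2u$, so $\mu_{rj}(u)\ge|\xi_j|u$. This has two consequences. First,
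$$\Big(\frac{da}{du}\Big)^2\le\sum_{j\in A}\frac{\xi_j^2}{\mu_{rj}}\sum_{j\in A}\mu_{rj}D_{rj}^2\le\frac{2o_rI_A}u .$$
Second, $\mu_{rj}(s)\le2\mu_{rj}(u)$ for $s\le u$. So the function $F=\prod_{j\in A\setminus j_0}\mu_{rj}^{\eta-1}$ satisfies $F(u)\le2^dF(s)$ for $s\le u$.

By Cauchy-Schwarz, the squared oscillation of $a$ on $(0,u]$ is at most $4o_ru^{1-\eta}\int_0^uI_As^{\eta-1}ds$. Compare $a(u)$ with $a(s)$, and average over $s\in(0,u)$ with density $\rho u^{-\rho}s^{\rho-1}$. This gives
$$a(u)^2\le8o_ru^{1-\eta}\int_0^uI_As^{\eta-1}ds+2\rho u^{-\rho}\int_0^ua^2s^{\rho-1}ds .$$
Multiply by $\psi_A\omega=(\theta u)^{\eta-1}F(u)$, and note that $\psi_{A\setminus j_0}\omega=(\theta s)^{\rho-1}F(s)$ at the point $s$. We obtain
$$(a^2\psi_A\omega)(u)\le Co_r\int_0^{l/2}I_A\psi_A\omega\,ds+C\rho u^{\kappa-1}\int_0^{l/2}a^2\psi_{A\setminus j_0}\omega\,ds .$$
Integrate in $u$ and add the two halves. On the whole segment,
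$$\int a^2\psi_A\omega\le Co_r\mu_r(A)\int I_A\psi_A\omega+\frac{C\rho}\kappa\int a^2\sum_{j\in A}\psi_{A\setminus j}\,\omega .\tag{10}$$

*Step 2: summation.* Put $C_0=2(16d)^T$ and $M=96TC_0$. Multiply (10) by
$$\mathbf 1_H\cdot\mathbf 1\{o_r\mu_r(A)\le dM/K\}\cdot\Big(1+\sum_{j\notin A}\mu_{rj}^\kappa\Big)^{1-d}.$$
This factor is constant on each segment, so (9) turns the result into an inequality between $\Pi$-integrals.

Let $\Psi_r=\sum_j\mu_{rj}^\kappa$, which is at least 1. The expression in the large parentheses lies between $\Psi_r/d$ and $2\Psi_r$. Also,
$$\sum_AI_A\psi_A\le\Psi_r^{d-1}\sum_jI_{rj},\qquad\sum_A\sum_{j\in A}\psi_{A\setminus j}\le K\Psi_r^{d-1}.$$
Call entry $j$ of row $r$ *heavy* if $o_r\mu_{rj}>M/K$. Let $X_r=\Psi_r^{1-d}\sum\psi_A$, where the sum runs over the sets $A$ that contain no heavy entry, and let $X=\sum_{r=0}^KX_r$. Sum our inequality over $A$ and $r$. By Lemma 3 and the bound $\rho K/\kappa\le C/\log N$,
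$$\int_HXa^2\,d\Pi\le\frac{CN}K\,\mathcal E+\frac{CK}{\log N}\|a\|^2.\tag{11}$$

*Step 3: dense models have $X\ge cK$.* Let $b_r$ be the number of heavy entries in row $r$. Since $\sum_{r,j}o_r\mu_{rj}\le T$, we have $\sum_rb_r\le TK/M$.

Choosing the elements of $A$ one at a time shows that $d!\,\Psi_r^{d-1}X_r\ge(\Psi_r-b_r-d)_+^d$. Hence
$$\Psi_r\le2d+2b_r+2^dd!\,X_r .$$
Since $\sigma^\kappa=e^{-2}>1/8$, row $r$ has at most $8\Psi_r$ entries of size at least $\sigma$. The number $k_t$ of leaves reachable in exactly $t$ steps therefore satisfies
$$k_t\le16d\,k_{t-1}+16TK/M+2^{d+3}d!\,X,\qquad k_0=1 .$$
Solving this recursion and summing over $1\le t\le T$ gives
$$|R|\le C_0\big(1+16TK/M+2^{d+3}d!\,X\big)\le K/3+CX,$$
where we used $K\ge6C_0$. Thus $X\ge cK$ outside $G$, and the lemma follows from (11). □

We turn to sparse models. Let $\lambda[j,s]$ be the model obtained by setting $\mu_{0j}=s$ and rescaling the rest of $\mu_0$. Then
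$$p_i(\lambda[j,s])=(1-s)\,p_i(\lambda[j,0])+s\,\beta_1^i(j).\tag{12}$$
Call the leaf $j$ *promising* if
$$\ell(\lambda[j,0])\ge-h-1\qquad\text{and}\qquad\partial_s\ell(\lambda[j,s])\big|_{s=0}\ge\varepsilon/2 .$$
Let $U_j$ be the set of models in which $j$ is promising and $\mu_{0j}<\sigma$.

**Lemma 6.** $\displaystyle\int_{B\cap G}a^2\,d\Pi\le C\mathcal E+\frac CK\sum_j\int_{U_j}a^2\,d\Pi .$

**Proof.** Draw $\lambda$ from $\Pi_0$. Form $\tilde\lambda$ by redrawing the rows $\mu_j$ and $\nu_j$, for all $j\notin R(\lambda)$, independently from their distributions under $\Pi_0$. The event $\{R(\lambda)=R\}$ depends only on the rows $\mu_r$ with $r\in R\cup\{0\}$. So $\tilde\lambda$ also has distribution $\Pi_0$.

Suppose $\lambda\in B\cap G$. Paths that stay in $R$ have the same probability under both models. Under either model, the other paths have total probability at most $TK\sigma\le TN^{-3/2}$. Hence each $p_i$ changes by at most $TN^{-3/2}$, and each path posterior changes by at most $CN^{-3/2}$ in total variation.

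It follows that $L(\lambda)^N\le2L(\tilde\lambda)^N$, and that the measure $\min(Q_\lambda,Q_{\tilde\lambda})$ has mass at least $1/2$. Integrate the inequality
$$(a(\lambda)-a(\tilde\lambda))^2\le2(g-a(\lambda))^2+2(g-a(\tilde\lambda))^2$$
against this measure. The result implies
$$a(\lambda)^2\le2a(\tilde\lambda)^2+8v(\lambda)+8v(\tilde\lambda).\tag{13}$$

Next we show that $\Pr(\tilde\lambda\in U_j\mid\lambda)\ge c$ for each $j\notin R$. Consider a redrawn row of length $K'\in\{J,K\}$. By integrating the Beta density, a given entry is at least $1-\sigma$ with probability at least
$$\frac{\sigma^{(K'-1)\rho}}{K'}\cdot\frac{\Gamma(1+K'\rho)}{\Gamma(1+\rho)\,\Gamma(1+(K'-1)\rho)}\ge\frac1{2K'}.$$
The last inequality holds because $K'\rho\log N\to0$.

Take $\mathbf y$ from Lemma 1, applied to $\lambda$. Consider the event that there are distinct leaves $j=j_1,\dots,j_T$ outside $R$ for which all the entries $\tilde\mu_{j_tj_{t+1}}$ and $\tilde\nu_{j_ty_t}$ are at least $1-\sigma$. Different chains of leaves give disjoint events. So this event has probability at least
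$$(K/4)^{T-1}(2K)^{1-T}(2J)^{-T}\ge c .$$
On it, $\tilde\beta^i_1(j)\ge(1-2T\sigma)f_i(\mathbf y)$ and $|p_i(\tilde\lambda[j,0])-p_i(\lambda)|\le CN^{-3/2}$. By (12) and Lemma 1, the derivative of the log-likelihood at $s=0$ is at least $\varepsilon-CN^{-3/2}\ge\varepsilon/2$. Thus $j$ is promising. Since $j\notin R$, we also have $\mu_{0j}<\sigma$, and so $\tilde\lambda\in U_j$.

The function $\chi=K^{-1}\sum_j\mathbf 1_{U_j}$ is at most 1, and we have shown that $E[\chi(\tilde\lambda)\mid\lambda]\ge c$ on $B\cap G$. Multiply (13) by $\chi(\tilde\lambda)L(\lambda)^N\mathbf 1_{B\cap G}(\lambda)$ and take expectations. In the terms involving $a(\tilde\lambda)$ and $v(\tilde\lambda)$, use $L(\lambda)^N\le2L(\tilde\lambda)^N$. This gives the claim. □

**Lemma 7.** $\displaystyle\frac1K\sum_j\int_{U_j}a^2\,d\Pi\le\frac{C\log^2N}\varepsilon\,\mathcal E+\frac CN\|a\|^2 .$

**Proof.** Under $\Pi_0$, the variable $s=\mu_{0j}$ is independent of $\lambda[j,0]$ and has a Beta distribution. Fix a value of $\lambda[j,0]$ for which $j$ is promising, and regard all quantities as functions of $s$. Along this line, $\Pi$ has density proportional to
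$$\omega(s)=e^{N(\ell(s)-\ell(0))}s^{\rho-1}(1-s)^{(K-1)\rho-1}.$$
By (12), the first two derivatives of $\ell(s)$ are bounded by $C$ on $[0,1/2]$. For a suitable $s_1=c\varepsilon\le1/2$, we therefore have
$$\int_0^\sigma\omega\le\frac C\rho,\qquad\omega(s)\ge e^{N\varepsilon s/4}s^{\rho-1}\quad(0<s\le s_1).$$
On $(0,s_1]$, we have $(da/ds)^2=D_{0j}^2/(1-s)^2\le4I_{0j}/s$. So the squared oscillation of $a$ on this interval is at most
$$4\int_0^\infty s^{-\rho}e^{-N\varepsilon s/4}ds\int_0^{s_1}I_{0j}\,\omega\le\frac C{N\varepsilon}\int_0^{s_1}I_{0j}\,\omega,$$
where we used $N^\rho\le C$.

Since $N\varepsilon^2\ge\log^4N$, we have $\int_{s_1/2}^{s_1}\omega\ge N^2$. Hence $a^2\le N^{-2}\int_0^1a^2\omega$ at some point of $[s_1/2,s_1]$. Combining these bounds gives
$$\int_0^\sigma a^2\omega\le\frac C\rho\Big(\frac1{N\varepsilon}\int_0^{s_1}I_{0j}\,\omega+\frac1{N^2}\int_0^1a^2\omega\Big).$$
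Integrate over the lines, sum over $j$, and divide by $K$. Lemma 3 applies, because $\ell(s)\ge-h-1$ for $s\le s_1$. The claim follows from $1/(\rho K)\le C\log^2N$ and $K\le\sqrt N$. □

Since $\log^2N/\varepsilon\le N/K^2$, Lemmas 5 to 7 together give, for every $g$,
$$\int_Ba^2\,d\Pi\le\frac{CN}{K^2}\,\mathcal E+\frac12\|a\|^2 .\tag{14}$$

### 6.5 Consequences for Repeated Iterations

The *epoch* $q$ consists of the iterations with $2^q\le N_n<2^{q+1}$. Within an epoch, $K$ and $\Pi_0$ do not change. Write $\ell_n=\ell(\lambda^{(n)})$ and
$$Y(n_0,n_1)=\sum_{n_0\le n<n_1}N_n(\ell_{n+1}-\ell_n).$$

**Theorem 2.** *Let $q\ge C$ and $n_0<n_1$. Suppose the iterations $n_0\le n<n_1$ are admissible and belong to epoch $q$. There is a number $\Delta_q\le CK^2q$ such that, conditionally on any $\lambda^{(n_0)}$ of positive likelihood,*
$$E\,e^{-Y(n_0,n_1)/2}\le e^{\Delta_q}.\tag{15}$$
*Let $B_\delta=\{-h\le\ell\le\ell^*-\delta\}$, where $\delta\ge\varepsilon(N_n,K)$ for these iterations. Then also*
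$$E\big[e^{-Y(n_0,n_1)/2};\ \lambda^{(n_0+1)},\dots,\lambda^{(n_1)}\in B_\delta\big]\le\exp\big(\Delta_q-c(n_1-n_0-1)K^22^{-q}\big).\tag{16}$$

**Proof.** Consider one iteration with sample size $N$. The map $\mathcal A:g\mapsto a$ takes $L^2(w)$ to $L^2(\Pi)$, and has norm at most 1 by (8). By (2) and (6), the transition operator of the models is $\mathcal A\mathcal A^*$.

If $g$ has norm 1, then (8) and (14) give
$$\int_Ba^2\,d\Pi\le\min\Big\{1-\mathcal E,\ \frac{CN}{K^2}\mathcal E+\frac12\Big\}\le1-\frac{cK^2}N .$$
Hence $\|\mathbf 1_B\mathcal A\mathcal A^*\mathbf 1_B\|=\|\mathbf 1_B\mathcal A\|^2\le1-cK^2/N$.

Conjugate by the isometry $F\mapsto L^{N/2}F$ from $L^2(\Pi)$ to $L^2(\Pi_0)$. This gives an operator $P_N$ on $L^2(\Pi_0)$ with
$$\|P_N\|\le1,\qquad\|\mathbf 1_{B_\delta}P_N\mathbf 1_{B_\delta}\|\le1-cK^2/N.\tag{17}$$
Its kernel with respect to $\Pi_0$ is the transition density multiplied by $(L(\lambda)/L(\lambda'))^{N/2}$:
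$$P_N(\lambda,\lambda')=\sum_{z:\,w(z)>0}\frac{\sqrt{L(\lambda,z)L(\lambda',z)}}{w(z)}\sqrt{Q_\lambda(z)Q_{\lambda'}(z)} .$$

To bound this kernel, consider a row of length $K'$ with counts $Z_j$ and total $Z\ge1$. Write $(\cdot)_Z$ for the rising factorial. Since $K'\rho\le1$, every probability vector $\theta$ satisfies
$$\frac{\prod_j(\rho)_{Z_j}}{(K'\rho)_Z}\ge\Big(\frac\rho Z\Big)^{K'}\frac{\prod_jZ_j!}{Z!}\ge\Big(\frac\rho Z\Big)^{K'}\prod_j\theta_j^{Z_j}.$$
The left side is the factor that this row contributes to $w(z)$. There are at most $3K^2$ entries, and $Z\le mTN$. Therefore $L(\lambda,z)\le e^{\Delta_q}w(z)$ for all $\lambda$, with
$$\Delta_q=3K^2\log(2^{q+1}mT/\rho).$$
By Cauchy-Schwarz, $P_N(\lambda,\lambda')\le e^{\Delta_q}$.

The expectation in (15) equals $(P_{N_{n_0}}\cdots P_{N_{n_1-1}}1)(\lambda^{(n_0)})$. Use the pointwise kernel bound for the first factor and (17) for the others, recalling that $\Pi_0$ is a probability measure. This proves (15). Inserting $\mathbf 1_{B_\delta}$ after each factor proves (16). □

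**Proof of Theorem 1.** Here $Y(n_0,n_1)=N(\ell_{n_1}-\ell_{n_0})$ and $\Delta_q\le N\varepsilon/4$. By (15) and Markov's inequality,
$$\Pr(\ell_{n_1}<\ell_{n_0}-\varepsilon)\le e^{-N\varepsilon/4}\qquad\text{for all }n_0\le n_1.\tag{18}$$
Let $\tau=\lceil C_1N^2/K^2\rceil$, with $C_1$ a large constant, and let $n\ge\tau$. By (18), outside an event of probability $2(\tau+1)e^{-N\varepsilon/4}$, every $n'\in[n-\tau,n]$ satisfies both $\ell_{n'}\ge-h-1$ and $\ell_n\ge\ell_{n'}-\varepsilon$.

Suppose that these inequalities hold and that $\ell_n<\ell^*-2\varepsilon$. Then all the models in the window lie in $\{-h-1\le\ell\le\ell^*-\varepsilon\}$, and $Y(n-\tau,n)\le N(h+1)$. By (16), with $h+1$ in place of $h$, this has probability at most
$$\exp\big(N(h+1)/2+\Delta_q-c(\tau-1)K^2/N\big)\le e^{-N},$$
provided $C_1$ is large enough. Since $N\varepsilon\ge\sqrt N\log^2N$, the two probabilities add up to at most $e^{-\sqrt N}$. □

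**Proof of the corollary.** We consider only nonempty epochs. Let $\tau_q$ be the number of iterations in epoch $q$, and let $K(q)$ be its tree size. Put
$$u_q=2\Delta_q+4\log(\tau_q+1)+2q .$$
Admissibility gives $2^{-q}\Delta_q\le C/q^2$ for large $q$. The condition $N_n\ge\log^2n$ gives $\log(\tau_q+1)\le C2^{q/2}$ for large $q$. Hence $\sum_q2^{-q}u_q<\infty$.

By (15), the probability that some interval of iterations within epoch $q$ has $Y<-u_q$ is at most $e^{-q}$. By the Borel-Cantelli lemma, this almost surely happens in only finitely many epochs. In the other epochs, summation by parts and the monotonicity of $N_n$ give, for every such interval,
$$\ell_{n_1}-\ell_{n_0}\ge\frac{Y(n_0,n_1)+u_q}{N_{n_1-1}}-\frac{u_q}{N_{n_0}}\ge-2^{-q}u_q.\tag{19}$$
These losses are summable and $\ell_n\le\ell^*$. So $\ell_n$ converges almost surely to a finite limit.

Now fix an integer $h$ and a rational $\delta>0$. Let $w_q=c(\tau_q-1)K(q)^22^{-q}$, with $c$ as in (16). Consider the event that all the models of epoch $q$ lie in $B_\delta$ while the whole epoch has $Y<w_q-u_q$. For large $q$, it has probability at most $e^{-q}$ by (16). So it almost surely occurs only finitely often.

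If the models eventually stayed in $B_\delta$, then (19) would show that each late epoch raises $\ell$ by at least $2^{-q-1}w_q-2^{-q}u_q$. By (7) and $\sum_qK(q)^24^{-q}<\infty$, these gains have infinite sum. This is impossible, since $\ell\le\ell^*$. Taking the countable union over $h$ and $\delta$ shows that the limit is $\ell^*$. □

## 7 An Example

Let $m=1$ and $T=2$. Take four observation leaves of equal volume with uniform densities, and suppose $O_1$ lies in leaf 1 and $O_2$ in leaf 2. After normalization, $L=\Pr(y_1=1,y_2=2)$, and its global maximum is 1.

**Poor local maxima exist at every depth.** Set $\mu_{01}=\mu_{11}=1$ and $\nu_1=(\frac12,\frac12,0,0)$, and let all other state leaves emit label 3. Then $L=1/4$, and exact Baum-Welch leaves the rows in use unchanged.

For a nearby model, put $s=1-\mu_{01}\mu_{11}$. The other leaves emit labels 1 and 2 with probability at most $1/4$, so $L\le(1-s)\nu_{11}\nu_{12}+s/4\le1/4$. The model is thus a local maximum for every $K$. Theorem 1 shows that Table 1 leaves it and approaches $L=1$.

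**Condition (7) cannot simply be dropped.** Fix $K\ge K_0$ and take $N_n=2^{n+1}$. Let $F_n$ be the event that all paths sampled at iteration $n$ have $x_1=x_2=1$.

Given $F_n$, with $n\ge1$, the new model satisfies $Es\le2/(n^2N_n)$ and $E(\nu_{11}\nu_{12})^{-1}\le C$, and these two variables are independent. A new path differs from $(1,1)$ with posterior probability at most $s/(\nu_{11}\nu_{12})$. Hence $\Pr(F_{n+1}\mid F_n)\ge1-C/n^2$.

These conditional probabilities are also positive. So from any interior initial model, all the $F_n$ occur with positive probability. On that event, $s\to0$ almost surely, and $\limsup L\le1/4$.

## 8 Related Work

Chan and Ledolter [3] showed that Monte Carlo EM, suitably initialized, comes close to an isolated local maximum with high probability. Fort and Moulines [8] proved almost sure convergence to the stationary set for curved exponential families. Delyon, Lavielle and Moulines [5] analyzed a stochastic approximation version and gave conditions that single out local maxima.

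For general state spaces, particle smoothers have finite-sample error bounds [6], and a particle version of online EM has been analyzed [12]. Yang, Balakrishnan and Wainwright [23] proved rates for Baum-Welch within a basin around the true parameter. These results cover samplers and parametric families that ours does not, but none of them gives the global maximum from an arbitrary start.

The closest algorithms are prior feedback for HMMs [15], the SAME method of Doucet, Godsill and Robert [7], and the multiple-imputation method of Gaetan and Yao [9]. They replicate the hidden variables in order to sample from a power of the likelihood, and Table 1 is an instance of that idea. Our contribution is the proof that, with enough leaves and the shrinkage (4), polynomially many iterations suffice.

Extra parameters are known to help EM for certain Gaussian mixtures [1, 22]. Those results concern population likelihoods of independent observations. Ours holds for arbitrary finite data and a transition density shared across time.

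Several ingredients of the proof have precedents:

- Sparse Dirichlet priors can empty redundant components of a posterior [16, 19].
- Moving along level sets to free redundant units is used in the study of neural network landscapes [20].
- The growth of a small favorable component drives the convergence proof in [21].
- The factorization $\mathcal A\mathcal A^*$ is standard for data augmentation [14], and the pointwise bound on $L(\lambda,z)/w(z)$ is of the kind used in universal coding [11].
- Functional inequalities were applied to annealing in [10], and hitting times were used in place of mixing times in [24].

To our knowledge, the volume-preserving lines of Lemma 4 and the depth-uniform inequality (14) are new.

## 9 Conclusion

We have shown that Monte Carlo Baum-Welch with randomly weighted paths approaches the global maximum of the likelihood. For fixed sample sets, Theorem 1 gives an explicit error bound after polynomially many iterations. For growing sample sets, the corollary gives convergence with probability 1. For this version of the algorithm, these results answer the finite-sample question of [18] and confirm the suggestion that sampling noise overcomes local maxima.

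The results concern the likelihood of the training data. They do not assert convergence of the parameters, which are not identifiable, and they do not remove the need for early stopping when data are scarce. The size $K_0$ and the constants grow rapidly with $m$ and $T$.

Two questions remain open. Condition (7) permits $N_n\asymp n/\log^2n$ but not $N_n=n$, and we do not know the exact threshold. We also do not know whether the theorem holds with deterministic weights or with a particle approximation of the E-step.
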